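# Fewest Variables in a Compact Formulation for the Permutahedron

Claude

*Autonomous unpublished manuscript*

**Abstract** Goemans showed that the permutahedron on $n$ elements has an extended formulation with $O(n\log n)$ variables and inequalities, and that this order is optimal for the inequalities. This note determines how many variables can be saved by allowing more inequalities. For $n\log^2 n\le m\le 2^n$, the smallest dimension of an extended formulation with at most $m$ inequalities is $\Theta(n\log n/\log\log(m/n))$. For $n^2\le m\le 2^n$, the same answer holds for semidefinite formulations of order at most $m$. In particular, polynomial size requires $\Omega(n\log n/\log\log n)$ variables, and $O(n)$ variables force size $2^{n^{\Omega(1)}}$. With $o(n)$ auxiliary variables, the size is at least $2^{n-o(n)}$. The upper bounds come from sorting networks with large comparators. The lower bounds assume no symmetry, and combine submodularity with Gromov's waist theorem.

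**Keywords** Permutahedron, extended formulations, semidefinite lifts, sorting networks, waist inequality

**Mathematics Subject Classification (2020)** 90C10, 90C22, 52B12

## 1 Introduction

An extended formulation describes a polytope as the projection of a polyhedron, or of a spectrahedron, of higher dimension. It saves constraints at the price of variables. Since the work of Yannakakis [17], the theory has concentrated on the number of constraints. The price matters too: when constraints are generated by a separation routine, the dimension is often the more relevant parameter. Yet lower bounds on extension complexity do not tell us how many variables are needed once polynomially many constraints are allowed.

This note answers that question for the permutahedron $P_n$, the convex hull of the $n!$ permutations of the vector $(1,\dots,n)$. Goemans [9] proved that its extension complexity is $\Theta(n\log n)$, using the sorting network of Ajtai, Komlós and Szemerédi [1] for the upper bound. He also proved that a formulation with $O(n\log n)$ inequalities has $\Omega(n\log n)$ variables. His argument counts vertices, and for $m\ge4n$ inequalities it gives dimension $\Omega(n\log n/\log(m/n))$. Already for $m=n^2$, this has the same order as the dimension of $P_n$ itself. It leaves open whether a compact formulation can have $O(n)$ variables.

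We show that it cannot, and we find the exact order of the trade-off. For $n\log^2n\le m\le2^n$, the smallest dimension of a linear formulation with at most $m$ inequalities is
$$\Theta\!\left(\frac{n\log n}{\log\log (m/n)}\right).$$
Thus saving the factor $\log n$ in the number of variables costs $2^{n^{\Omega(1)}}$ inequalities. Throughout this range, the optimal order is attained by Goemans' construction, applied to Chvátal's networks [4] whose gates sort many numbers at once. For $n^2\le m\le 2^n$, a linear matrix inequality of order $m$ does no better, up to a constant factor. Finally, with $o(n)$ auxiliary variables, every linear or semidefinite formulation has size at least $2^{n-o(n)}$. This is nearly the size of the description in the original space.

The lower bound has three steps. If the dimension is small, a potential argument finds a face of $P_n$ on which imposing several nested facet equations always costs few dimensions in the extension. A topological argument then gives a single small space of linear forms which, for exponentially many facets, contains all but a few of the equations of the lifted facet. Last, we count how many facets can be obtained by adding a few equations to a fixed space. Related work and remaining questions are discussed in the final section.

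## 2 Low-Dimensional Formulations for the Permutahedron

A *semidefinite formulation* of *size* $m$ for a polytope $P\subseteq\mathbb R^n$ is a set
$$Q=\{z\in\mathcal L: M(z)\succeq0\}$$
whose projection onto the first $n$ coordinates, denoted $x$, is $P$. Here $\mathcal L$ is an affine subspace of some $\mathbb R^{n+q}$, and $M$ is an affine map to the real symmetric $m\times m$ matrices. The formulation is *linear* if $M$ is diagonal, so that it consists of $m$ linear inequalities and any number of equations. Its *dimension* is $\dim Q$. This is at most the number of variables. Conversely, after eliminating variables with equations, a formulation of $P_n$ needs only $\dim Q-n+1$ variables besides $x$.

Logarithms are in base 2. We write $x(S)=\sum_{i\in S}x_i$, and $\chi_S$ for the incidence vector of $S$. By Rado's theorem [15],
$$P_n=\Big\{x\in\mathbb R^n:\ x([n])=\tbinom{n+1}2,\quad x(S)\ge\tbinom{|S|+1}2\ \text{ for all } S\subseteq[n]\Big\}.$$
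We use the following standard facts. The nonempty faces of $P_n$ correspond to the ordered partitions of $[n]$ into blocks. The affine hull of a face is obtained by fixing $x(B)$ for each block $B$. Minimizing $x(S)$ over a face replaces each block $B$ by $B\cap S$ followed by $B\setminus S$, with empty parts discarded.

We begin with the lower bound.

**Theorem 1** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$ and all $m$ with $4n\le m\le2^n$.*

*(a) Every linear formulation of $P_n$ of size at most $m$ has dimension at least $c\,n\log n/\log\log(m/n)$.*

*(b) Every semidefinite formulation of $P_n$ of size at most $m$ has dimension at least $c\,n\log n/\log\log m$.*

The proof needs three lemmas.

### Subspaces that are small along chains

The first lemma does not involve polytopes. For subspaces $V,E$ of a vector space, put
$$\dim(V\mid E)=\dim(V+E)-\dim E=\dim V-\dim(V\cap E).$$

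**Lemma 1** *For every $\delta\in(0,1)$ there are $\varepsilon>0$ and $N_0$ with the following property. Let $N\ge N_0$ and $K\ge1$ be integers, and let $0<R\le\varepsilon N$. Let $V_S$, for $S\subseteq[N]$, be subspaces of a finite-dimensional real vector space such that*
$$\dim(V_{S_1}+\dots+V_{S_K})\le R\qquad\text{whenever } S_1\subseteq\dots\subseteq S_K. \tag{1}$$
*Then there is a subspace $E$ with $\dim E\le9R$ such that*
$$\dim(V_S\mid E)\le \frac{3R}{2K}$$
*for at least $2^{(1-\delta)N}$ sets $S$.*

We use Gromov's waist theorem [11]; a complete proof is given by Klartag [13, Theorem 1.1]. It states that, for $1\le\ell\le N$, every continuous map $\mathbb R^N\to\mathbb R^\ell$ has a fiber $X$ such that
$$\gamma_N(X+\rho B^N)\ge\gamma_\ell(\rho B^\ell)\qquad\text{for all }\rho>0.$$
Here $\gamma_j$ is the standard Gaussian measure and $B^j$ is the Euclidean unit ball of $\mathbb R^j$. For $\rho=\sqrt{2\ell}$, the right side is at least $1/2$ by Markov's inequality. The normal distribution function, applied to each coordinate, is 1-Lipschitz and carries $\gamma_N$ to the uniform measure on the cube. We therefore have:

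**(W)** For $1\le\ell\le N$, every continuous map $[0,1]^N\to\mathbb R^\ell$ has a nonempty fiber $X$ such that a uniformly random point of $[0,1]^N$ is within Euclidean distance $\sqrt{2\ell}$ of $X$ with probability at least $1/2$.

*Proof of Lemma 1* Choose $\eta\in(0,1/2)$ with $1/2+\eta\le2^{-(1-\delta/2)}$. Next choose $\varepsilon\le1/20$ so small that $\beta=12\sqrt{10\varepsilon}/\eta$ is at most $1/2$ and has binary entropy at most $\delta/4$.

Let $\theta$ be uniform in $[1/2-\eta,1/2+\eta]$. For $p\in[0,1]^N$, put $S(p,\theta)=\{i:p_i\le\theta\}$, and let $\mu_p(S)$ be the probability that $S(p,\theta)=S$. Each $\mu_p(S)$ is a continuous function of $p$. For a subspace $E$ and for $\lambda\in\Lambda=[\frac1{8K},\frac1{4K}]$, define
$$c_p(E)=\sum_S\mu_p(S)\dim(V_S\mid E),\qquad g_{p,\lambda}(E)=c_p(E)+\lambda\dim E.$$
These quantities depend on $E$ only through its *type*, the list consisting of $\dim E$ and all the numbers $\dim(V_S\mid E)$. There are finitely many types, so $g_{p,\lambda}$ attains its minimum.

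*Step 1: minimizers are small.* Fix $p$. Take independent copies $\theta_1,\dots,\theta_K$ of $\theta$, and let $U_j=\sum_{i\le j}V_{S(p,\theta_i)}$, with $U_0=\{0\}$. The sets $S(p,\theta_i)$ form a chain, so $\dim U_K\le R$ by (1). The expectation of $\dim U_j-\dim U_{j-1}$ equals that of $c_p(U_{j-1})$. Hence, for some $j$ and some outcome, $c_p(U_{j-1})\le R/K$. Since $\dim U_{j-1}\le R$, the minimum of $g_{p,\lambda}$ is at most $R/K+\lambda R$. Every minimizer $E$ therefore satisfies
$$\dim E\le9R,\qquad c_p(E)\le\frac{5R}{4K}. \tag{2}$$

*Step 2: minimizers are nested.* The inclusion $(V\cap E)+(V\cap E')\subseteq V\cap(E+E')$ implies that $c_p$ is submodular:
$$c_p(E+E')+c_p(E\cap E')\le c_p(E)+c_p(E').$$
Let $E$ minimize $g_{p,\lambda}$ and let $E'$ minimize $g_{p,\lambda'}$, where $\lambda\le\lambda'$. Then
$$0\le\big[g_{p,\lambda}(E+E')-g_{p,\lambda}(E)\big]+\big[g_{p,\lambda'}(E\cap E')-g_{p,\lambda'}(E')\big]\le(\lambda-\lambda')\dim(E'\mid E).$$
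If $\lambda<\lambda'$, this forces $E'\subseteq E$. If $\lambda=\lambda'$, it shows that $E+E'$ and $E\cap E'$ are minimizers too. So if the minimizer is not unique, there are two minimizers of different dimensions. Two types with different dimensions tie for at most one $\lambda$. Consequently, for each $p$, the minimizer is unique for all but finitely many $\lambda$.

*Step 3: a continuous map to a space of low dimension.* A unique minimizer is the only subspace of its type. Hence only finitely many subspaces $E_1,\dots,E_J$ occur as unique minimizers when $p$ and $\lambda$ vary. Let $w_p(j)$ be the fraction of $\lambda\in\Lambda$ for which $E_j$ is the unique minimizer of $g_{p,\lambda}$. By Step 2, $w_p$ is a probability vector supported on a chain of subspaces. By (2), it has at most $s=\lfloor9R\rfloor+1$ nonzero entries.

The map $p\mapsto w_p$ is continuous. Indeed, being the unique minimizer at $(p,\lambda)$ is expressed by finitely many strict inequalities between types, and these persist at $(p',\lambda)$ for $p'$ close to $p$. For each $p$ this applies to almost every $\lambda$, and bounded convergence gives continuity.

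Set $\ell=2s$ and
$$F(p)=\sum_{j=1}^J w_p(j)\,(j,j^2,\dots,j^\ell)\in\mathbb R^\ell.$$
Any $\ell$ of the vectors $(j,\dots,j^\ell)$ are linearly independent. Thus $F(p)=F(p')$ implies $w_p=w_{p'}$. For $N\ge1/\varepsilon$ we have $\ell\le20\varepsilon N\le N$.

*Step 4: a large fiber.* Let $X$ be the fiber of $F$ given by (W). The vector $w_{p'}$ is the same for all $p'\in X$; choose a subspace $E$ in its support. This one subspace satisfies (2) at every $p'\in X$. Let
$$\mathcal A=\{S:\dim(V_S\mid E)\le3R/(2K)\}.$$
Markov's inequality gives $\mu_{p'}(\mathcal A)\ge1/6$ for every $p'\in X$.

Suppose that $p$ is within distance $\sqrt{2\ell}$ of some $p'\in X$. The expected size of the symmetric difference of $S(p,\theta)$ and $S(p',\theta)$ is at most
$$\frac{\|p-p'\|_1}{2\eta}\le\frac{\sqrt{2\ell N}}{2\eta}\le\frac{\beta N}{12}.$$
So, with probability at least $1/6-1/12$, the set $S(p,\theta)$ is within Hamming distance $\beta N$ of a member of $\mathcal A$. If $p$ is uniformly random and independent of $\theta$, this event has probability at least $1/24$.

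On the other hand, for such a random $p$, the set $S(p,\theta)$ takes any given value with probability at most $(1/2+\eta)^N\le 2^{-(1-\delta/2)N}$. A Hamming ball of radius $\beta N$ contains at most $2^{\delta N/4}$ sets. It follows that
$$|\mathcal A|\ge\tfrac1{24}\,2^{(1-3\delta/4)N},$$
which is at least $2^{(1-\delta)N}$ for large $N$. $\square$

### Lifted faces

Fix a formulation $Q$ of $P_n$ of size at most $m$. For a nonempty face $G$ of $P_n$, let $Q_G$ be the set of points of $Q$ that project into $G$. Let $L_G$ be the linear span of the vectors $(1,z)$ with $z\in Q_G$. We identify affine functions on the affine hull of $Q_G$ with linear forms on $L_G$, and write $\mathbf 1$ for the constant function.

Now fix $G$. For $S\subseteq[n]$, let $G_S$ be the face of $G$ on which $x(S)$ is smallest, and define
$$f_S=x(S)-\min_G x(S)\in L_G^*,\qquad V_S=\{f\in L_G^*: f\text{ vanishes on }L_{G_S}\}.$$
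Note that $f_S\in V_S$. If $S_1\subseteq\dots\subseteq S_K$, then $G'=G_{S_1}\cap\dots\cap G_{S_K}$ is a nonempty face, obtained by splitting each block of $G$ into at most $K+1$ parts. All the spaces $V_{S_j}$ vanish on $L_{G'}$, so
$$\dim(V_{S_1}+\dots+V_{S_K})\le\dim Q_G-\dim Q_{G'}. \tag{3}$$

**Lemma 2** *There are a linear map $M_G$ from $L_G$ to the symmetric $m\times m$ matrices, and symmetric matrices $Z_S$ for $S\subseteq[n]$, such that*
$$f_S(z)=\operatorname{tr}(Z_SM_G(z))\quad(z\in L_G),\qquad\qquad M_G(z)Z_S=0\quad(z\in L_{G_S}). \tag{4}$$
*If $Q$ is linear, all these matrices can be taken diagonal.*

*Proof* Since $G=P_n\cap\operatorname{aff}G$, we have $Q_G=\{z\in\operatorname{aff}Q_G:M(z)\succeq0\}$. Let $z_0$ be in the relative interior of $Q_G$, and let $v\in\ker M(z_0)$. The affine function $v^TM(z)v$ is nonnegative on $Q_G$ and zero at $z_0$, so it is zero on $Q_G$. Hence $M(z)v=0$ on $Q_G$ and on its affine hull.

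Let $M_G$ be the restriction of $M$ to the orthogonal complement of $\ker M(z_0)$. It still defines $Q_G$ within its affine hull, and $M_G(z_0)\succ0$. The minimum of $f_S$ on $Q_G$ is zero. Strong duality under strict feasibility [2] therefore gives $Z_S\succeq0$ with $f_S(z)=\operatorname{tr}(Z_SM_G(z))$ on $\operatorname{aff}Q_G$.

For $z\in Q_{G_S}$, the two matrices in this trace are positive semidefinite and the trace is zero, so their product is zero. Both identities extend by linearity. In the linear case $M_G$ is diagonal, and we replace $Z_S$ by its diagonal. Finally, we pad all matrices with zeros to order $m$. $\square$

The next lemma says that few sets $S$ can have $V_S$ nearly contained in one fixed space. The exponent of $m$ in these bounds does not depend on the dimension of that space.

**Lemma 3** *Let $I$ be the union of $b\ge1$ blocks of $G$, and let $N=|I|$. Let $E$ be a subspace of $L_G^*$ and let $r\ge0$ be an integer. Put*
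$$\mathcal A=\{S\subseteq I:\dim(V_S\mid E)\le r\},\qquad d=\dim E+r+b.$$

*(a) If $Q$ is linear, then $|\mathcal A|\le2^d\sum_{j\le r}\binom mj$.*

*(b) If $Q$ is semidefinite and $m\ge\max(n,5)$, then $|\mathcal A|\le\binom{N+d}d\,m^{4r+8}$.*

*(c) If $Q$ is semidefinite and $r=1$, then $|\mathcal A|\le2^dm$.*

*Proof* For $u\in\mathbb R^I$, let $\xi(u)=\sum_{i\in I}u_ix_i\in L_G^*$. This form is a multiple of $\mathbf 1$ exactly when $u$ is constant on each of the $b$ blocks. So for every subspace $U\subseteq L_G^*$, the space
$$W(U)=\{u\in\mathbb R^I:\xi(u)\in U+\mathbb R\mathbf 1\}$$
has dimension at most $\dim U+b$. If $S\subseteq I$ and $f_S\in U$, then $\chi_S\in W(U)$. A subspace of dimension at most $d$ contains at most $2^d$ vectors with entries in $\{0,1\}$, because its vectors are determined by at most $d$ of their coordinates. Hence:

$(*)$ A subspace of $L_G^*$ of dimension at most $\dim E+r$ contains $f_S$ for at most $2^d$ sets $S\subseteq I$.

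*Part (a).* By (4), $f_S$ is a linear combination of diagonal entries of $M_G$ that belong to $V_S$. If $S\in\mathcal A$, at most $r$ of these entries span the rest modulo $E$. Thus $f_S$ lies in the span of $E$ and at most $r$ diagonal entries of $M_G$. Apply $(*)$ to each choice of entries.

For the other two parts, let $Y\subseteq L_G$ be the space on which all forms in $E$ vanish. Restriction to $Y$ identifies $L_G^*/E$ with $Y^*$. The subspace $Y_S=Y\cap L_{G_S}$ has codimension $\dim(V_S\mid E)$ in $Y$.

*Part (b).* For $z\in Y$, consider the space of linear forms on $Y$
$$U(z)=\{\,y\mapsto\operatorname{tr}(ZM_G(y))\ :\ Z\text{ symmetric},\ M_G(z)Z=0\,\}.$$
Call $z\in Y_S$ a *witness* for $S\in\mathcal A$ if it maximizes the rank of $M_G$ over $Y_S$. We claim that every witness satisfies
$$f_S|_Y\in U(z),\qquad\dim U(z)\le r. \tag{5}$$
The first assertion follows from (4). For the second, let $y\in Y_S$. In an orthonormal basis adapted to the range and the kernel of $M_G(z)$,
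$$M_G(z+ty)=\begin{pmatrix}D+tD_1&tD_2\\ tD_2^T&tD_3\end{pmatrix},$$
with $D$ invertible. The rank cannot exceed that of $D$. So the Schur complement $tD_3-t^2D_2^T(D+tD_1)^{-1}D_2$ vanishes for small $t$, which gives $D_3=0$. A symmetric $Z$ with $M_G(z)Z=0$ is supported on the lower right block. Hence all forms in $U(z)$ vanish on $Y_S$, and (5) follows.

Next, there is one subspace $Y_0\subseteq Y$ of dimension at most $r+1$ that contains a witness for every $S\in\mathcal A$. If $\dim Y\le r+1$, take $Y_0=Y$. Otherwise, fix an inner product on $Y$ and take a uniformly random subspace $Y_0$ of dimension $r+1$. The intersection $Y_0\cap Y_S$ is nonzero, and its distribution is invariant under the orthogonal group of $Y_S$. A random unit vector in it is therefore uniform on the unit sphere of $Y_S$. Such a vector is almost surely a witness, because the points of lower rank lie in the zero set of a nonzero homogeneous polynomial. As $\mathcal A$ is finite, some $Y_0$ works for all $S$. Fix it, together with witnesses $z_S\in Y_0$.

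For $z\in Y_0$, consider the following homogeneous linear system in the unknowns $u\in\mathbb R^I$, $\kappa\in\mathbb R$ and a symmetric matrix $Z$:
$$M_G(z)Z=0,\qquad \xi(u)-\kappa\mathbf 1=\operatorname{tr}(ZM_G(\cdot))\ \text{ on }Y.$$
It has $\tau\le2m^2$ unknowns, and its coefficient matrix $A(z)$ is affine in $z$. Let $W_z$ be the projection of $\ker A(z)$ onto the $u$-coordinates. This is $W(U)$, where $U$ is the preimage of $U(z)$ in $L_G^*$. By (5), $W_{z_S}$ contains $\chi_S$ and has dimension at most $d$.

Fix $\rho\in\{0,\dots,\tau\}$, and let $\mathcal A_\rho$ consist of the $S\in\mathcal A$ for which $A(z_S)$ has rank $\rho$. We parametrize the corresponding spaces by polynomials. Put $B=A(z)^TA(z)$, write its characteristic polynomial as $\sum_j a_jt^{\tau-j}$, and form the matrix
$$\sum_{j=0}^\rho a_jB^{\rho-j}.$$
Its entries are polynomials in $z$ of degree at most $2\tau$. When $A(z)$ has rank $\rho$, it is a nonzero multiple of the orthogonal projection onto $\ker A(z)$, as one sees by diagonalizing $B$. Let $C(z)$ consist of its rows indexed by $I$. For $S\in\mathcal A_\rho$, the column space of $C(z_S)$ is $W_{z_S}$.

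For a generic $\tau\times d$ matrix $\Gamma$, the matrix $C(z_S)\Gamma$ has this same column space for every $S\in\mathcal A_\rho$. Define $\varphi(z,v)=C(z)\Gamma v$ for $v\in\mathbb R^d$, and choose $v_S$ with $\varphi(z_S,v_S)=\chi_S$. For $S,T\in\mathcal A_\rho$, the polynomial $\prod_{i\in S}\varphi_i$ takes the value 1 at $(z_T,v_T)$ if $S\subseteq T$, and the value 0 otherwise. By triangularity, these polynomials are linearly independent. They have degree at most $2\tau N$ in $z\in Y_0$ and at most $N$ in $v$. Therefore
$$|\mathcal A_\rho|\le(2\tau N+1)^{r+1}\binom{N+d}d.$$
Both $2\tau N+1$ and $\tau+1$ are at most $m^4$. Summing over $\rho$ proves (b).

*Part (c).* Choose a maximal family $\mathcal B\subseteq\mathcal A$ for which the forms $f_S|_Y$ are nonzero and pairwise nonproportional. By $(*)$, it suffices to show that $|\mathcal B|\le m$.

For $S\in\mathcal B$, the space $Y_S$ is the kernel of $f_S|_Y$. By (4), there is a matrix $D_S$ with $M_G(y)Z_S=f_S(y)D_S$ for all $y\in Y$. For distinct $S,T\in\mathcal B$ we get
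$$Z_TM_G(y)Z_S=f_S(y)Z_TD_S=f_T(y)D_T^{\mathsf T}Z_S.$$
Since the two forms are not proportional, this matrix is identically zero on $Y$.

Choose $y\in Y$ with $f_S(y)\ne0$ for all $S\in\mathcal B$. If $Z_S^+$ is the pseudoinverse of $Z_S$, then $\operatorname{tr}(Z_S^+Z_SM_G(y)Z_S)=f_S(y)$, so $Z_SM_G(y)Z_S\neq0$. The block matrix $(Z_TM_G(y)Z_S)_{T,S\in\mathcal B}$ is thus block diagonal with $|\mathcal B|$ nonzero blocks. It factors through $M_G(y)$, so its rank is at most $m$. $\square$

### Choosing the face

*Proof of Theorem 1* Let $\omega=\log(m/n)$ in case (a) and $\omega=\log m$ in case (b), so that $\omega\ge2$. If $m>2^{\sqrt n}$, then $\log\omega\ge\frac13\log n$ for large $n$, and the bound follows from $\dim Q\ge n-1$. Assume from now on that $m\le2^{\sqrt n}$.

Take $\varepsilon$ from Lemma 1 for $\delta=1/2$. Decrease it so that $\varepsilon\le1/20$ and
$$2^d\le\binom{N+d}d\le2^{N/5}\qquad\text{whenever } 1\le d\le11\varepsilon N. \tag{6}$$
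This is possible because $\binom{N+d}d\le(e(N+d)/d)^d$. Let $C_1\ge1$ be a large absolute constant, and set
$$K=\lceil C_1\omega\rceil,\qquad\alpha=\frac{\varepsilon}{\log(K+1)}.$$
For a nonempty face $G$, let $H(G)=\sum_B|B|\log|B|$, where the sum is over its blocks. Choose $G$ to minimize
$$\dim Q_G-\alpha H(G).$$
We claim that $H(G)\le\frac12n\log n$. The theorem follows from this claim. Indeed, $H(P_n)=n\log n$, so comparing $G$ with $P_n$ gives
$$\dim Q\ge\dim Q_G+\alpha\big(n\log n-H(G)\big)\ge\frac\alpha2\,n\log n=\Omega\!\left(\frac{n\log n}{\log\omega}\right).$$

Suppose the claim is false. Let $I$ be the union of the blocks of $G$ of size at least $n^{1/4}$, and let $N=|I|$. There are $b\le n^{3/4}$ such blocks. From
$$\tfrac12n\log n<H(G)\le N\log n+\tfrac14(n-N)\log n$$
we get $N>n/3$.

Let $S_1\subseteq\dots\subseteq S_K\subseteq I$, and let $G'$ be as in (3). Blocks outside $I$ are unchanged in $G'$. Splitting a block $B\subseteq I$ into at most $K+1$ parts decreases $H$ by at most $|B|\log(K+1)$, by convexity of $t\log t$. The choice of $G$ now gives
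$$\dim Q_G-\dim Q_{G'}\le\alpha\big(H(G)-H(G')\big)\le\varepsilon N.$$
By (3), Lemma 1 applies to the spaces $V_S$ with $S\subseteq I$, with $R=\varepsilon N$. It yields a subspace $E$ of dimension at most $9\varepsilon N$, and at least $2^{N/2}$ sets $S\subseteq I$ with
$$\dim(V_S\mid E)\le r:=\Big\lfloor\frac{3\varepsilon N}{2K}\Big\rfloor.$$

We compare this with Lemma 3. We have $r\le\varepsilon N$ and $r\le N/K$. For large $n$ we also have $b\le\varepsilon N$, so $d\le11\varepsilon N$ and (6) applies. In case (a),
$$\log\sum_{j\le r}\binom mj\le\frac NK\log\frac{emK}N\le\frac NK\big(\omega+\log(3eK)\big)\le\frac N5$$
if $C_1$ is large enough. In case (b),
$$(4r+8)\log m\le\frac{4N}{C_1}+8\sqrt n\le\frac N5$$
if $C_1$ and $n$ are large enough. In either case, Lemma 3 allows at most $2^{2N/5}$ such sets. This contradiction proves the claim. $\square$

### A matching construction

A *$k$-sorter* takes at most $k$ numbers and outputs them in nondecreasing order. A network of *depth* $h$ on $n$ wires has $h$ layers, each of which partitions the wires among $k$-sorters. It is a sorting network if its output is sorted for every input. Chvátal [4] constructs such networks for all $n\ge k$ with depth at most $(48+o(1))\log_kn+115$, where $o(1)$ refers to $k\to\infty$. So there are absolute constants $C_0$ and $k_0$ such that one can take
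$$h\le C_0\,\frac{\log n}{\log k}\qquad(k_0\le k\le n). \tag{7}$$

Given a sorting network $\mathcal N$, introduce a vector $y^{(j)}\in\mathbb R^n$ for the values after layer $j$, with $y^{(0)}=x$ and $y^{(h)}=(1,\dots,n)$. For each sorter, with input variables $u_1,\dots,u_s$ and output variables $v_1,\dots,v_s$, impose
$$u([s])=v([s]),\qquad u(T)\ge v_1+\dots+v_{|T|}\quad(\emptyset\ne T\subsetneq[s]). \tag{8}$$
Call the resulting polyhedron $Q(\mathcal N)$. For $k=2$ this is Goemans' formulation [9], and his argument carries over to larger $k$.

**Theorem 2** *If $\mathcal N$ is a sorting network of depth $h$ made of $k$-sorters, then $Q(\mathcal N)$ is a linear formulation of $P_n$ of dimension at most $hn$ and size at most $hn2^k/k$.*

*Proof* Running the network on a permutation of $(1,\dots,n)$ gives a point of $Q(\mathcal N)$. Hence the projection contains $P_n$.

Conversely, take any point of $Q(\mathcal N)$. The equations give $x([n])=\binom{n+1}2$. Given a set of wires entering a layer, replace its part $T$ in each sorter by the first $|T|$ outputs of that sorter. This preserves the number of wires and, by (8), does not increase the sum of their values. Starting from $S$ and passing through all layers, we find that $x(S)$ is at least a sum of $|S|$ distinct positive integers. Thus $x\in P_n$.

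There are $hn$ variables that are not fixed. A sorter with $s\le k$ inputs contributes $2^s-2\le s2^k/k$ inequalities, which gives the bound on the size. $\square$

**Corollary 1** *The following hold for all sufficiently large $n$, with absolute implied constants.*

*(a) For $n\log^2n\le m\le2^n$, the smallest dimension of a linear formulation of $P_n$ of size at most $m$ is $\Theta(n\log n/\log\log(m/n))$.*

*(b) For $n^2\le m\le2^n$, the smallest dimension of a semidefinite formulation of $P_n$ of size at most $m$ is $\Theta(n\log n/\log\log m)$.*

*(c) For fixed $t\ge1$ and $n$ large in terms of $t$, the smallest size of a linear or semidefinite formulation of $P_n$ of dimension at most $tn$ is $2^{n^{\Theta(1/t)}}$.*

*Proof* The lower bounds follow from Theorem 1. For the upper bound in (a), take $k=\lfloor\frac12\log(m/n)\rfloor$, which tends to infinity with $n$. Both $2^k$ and $\log n$ are at most $\sqrt{m/n}$. By (7) and Theorem 2, the size is at most $C_0m/(k\log k)\le m$, and the dimension is at most $C_0n\log n/\log k$.

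The same formulation proves (b), since there $m/n\ge\sqrt m$. For (c), use $P_n$ itself if $t\le2C_0$. Otherwise take $k=\lceil n^{C_0/t}\rceil$, which gives depth at most $t$ and size at most $tn2^k$. $\square$

When the dimension is close to $n$, we can say more. A small linear number of auxiliary variables barely changes the exponent in the number of constraints.

**Theorem 3** *For every $\delta\in(0,1)$ there is $\varepsilon>0$ such that, for all sufficiently large $n$, every linear or semidefinite formulation of $P_n$ of dimension at most $(1+\varepsilon)n$ has size at least $2^{(1-\delta)n}$.*

*Proof* Let $Q$ be such a formulation, of size $m$. Take $G=P_n$ and $a=\lceil\varepsilon n\rceil+1$, so that $\dim Q\le n-1+a$. Put $K=4a$.

The face $G'$ defined by $K$ nested sets has dimension at least $n-1-K$, and so does $Q_{G'}$. By (3), condition (1) holds with $N=n$ and $R=a+K=5a$. If $\varepsilon$ is small enough, Lemma 1 applies with $\delta/2$ in place of $\delta$. Here $3R/(2K)=15/8<2$. So there is a subspace $E$ of dimension at most $45a$ such that $\dim(V_S\mid E)\le1$ for at least $2^{(1-\delta/2)n}$ sets $S$.

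Lemma 3(c), with $I=[n]$ and $b=1$, gives
$$m\ge2^{(1-\delta/2)n-45a-2}.$$
This is at least $2^{(1-\delta)n}$ when $\varepsilon\le\delta/100$ and $n$ is large. $\square$

The proofs of Theorems 1 and 3 use only the facts about faces listed before Theorem 1. They therefore apply to every polytope with the same normal fan as $P_n$. An example is the convex hull of the permutations of any vector with distinct entries. For this polytope Theorem 2 also holds, with the sorted vector as output, and hence so does Corollary 1.

## 3 Related work and open questions

The closest earlier result is Theorem 3 of Goemans [9], which covers linear formulations of size $O(n\log n)$. Conforti, Di Summa and Faenza [5] studied the number of variables for the convex hull of the union of two polytopes. They showed that polynomial size can require a number of auxiliary variables linear in the dimension. For $P_n$, counting facets shows that a linear formulation with $q$ auxiliary variables has size $2^{\Omega(n/(q+1))}$. That bound is no longer superpolynomial once $q$ has order $n/\log n$.

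Semidefinite formulations are treated in general by Gouveia, Parrilo and Thomas [10]. Our results do not determine the smallest size of a semidefinite formulation of $P_n$ when the dimension is unrestricted; see Bhardwaj [3] for lower bounds.

Several ingredients of our proofs are borrowed. The nested minimizers in Lemma 1 are an instance of the Harder–Narasimhan filtration [12], known in combinatorial optimization as the principal partition [8]. In Lemma 3, the count of 0/1 vectors in a subspace is usually credited to Odlyzko [14]. The maximal-rank argument goes back to Flanders [6], and the linear independence argument is that of Rónyai, Babai and Ganapathy [16]. The form of the trade-off, with a linear cost at each of $\log n/\log\log m$ scales, was suggested by the chronogram method of Fredman and Saks [7] for dynamic data structures.

Two questions remain. For linear formulations whose size is larger than $n\log n$ by a very slowly growing factor, our upper and lower bounds do not match. It would also be interesting to know the largest constant $t$ such that every formulation of dimension at most $(t-\varepsilon)n$ has size $2^{\Omega(n)}$, for each fixed $\varepsilon>0$. Theorem 3 shows that this constant exceeds 1.

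## References

1. M. Ajtai, J. Komlós and E. Szemerédi, "Sorting in $c\log n$ parallel steps", *Combinatorica*, **3**, 1–19, 1983.
2. A. Ben-Tal and A. Nemirovski, "Lectures on Modern Convex Optimization", SIAM, 2001.
3. A. Bhardwaj, "Rank-sensitive vertex bounds for semidefinite lifts", arXiv:2610.04498, 2026.
4. V. Chvátal, "Lecture notes on the new AKS sorting network", technical report, Rutgers University, doi:10.7282/T379487B, 1992.
5. M. Conforti, M. Di Summa and Y. Faenza, "Balas formulation for the union of polytopes is optimal", *Mathematical Programming*, **180**, 311–326, 2020.
6. H. Flanders, "On spaces of linear transformations with bounded rank", *Journal of the London Mathematical Society*, **37**, 10–16, 1962.
7. M. Fredman and M. Saks, "The cell probe complexity of dynamic data structures", *Proceedings of the 21st ACM Symposium on Theory of Computing*, 345–354, 1989.
8. S. Fujishige, "Theory of principal partitions revisited", in *Research Trends in Combinatorial Optimization*, Springer, 127–162, 2009.
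9. M.X. Goemans, "Smallest compact formulation for the permutahedron", *Mathematical Programming*, **153**, 5–11, 2015.
10. J. Gouveia, P.A. Parrilo and R.R. Thomas, "Lifts of convex sets and cone factorizations", *Mathematics of Operations Research*, **38**, 248–264, 2013.
11. M. Gromov, "Isoperimetry of waists and concentration of maps", *Geometric and Functional Analysis*, **13**, 178–215, 2003.
12. G. Harder and M.S. Narasimhan, "On the cohomology groups of moduli spaces of vector bundles on curves", *Mathematische Annalen*, **212**, 215–248, 1975.
13. B. Klartag, "Convex geometry and waist inequalities", *Geometric and Functional Analysis*, **27**, 130–164, 2017.
14. A.M. Odlyzko, "On subspaces spanned by random selections of ±1 vectors", *Journal of Combinatorial Theory, Series A*, **47**, 124–133, 1988.
15. R. Rado, "An inequality", *Journal of the London Mathematical Society*, **27**, 1–6, 1952.
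16. L. Rónyai, L. Babai and M.K. Ganapathy, "On the number of zero-patterns of a sequence of polynomials", *Journal of the American Mathematical Society*, **14**, 717–735, 2001.
17. M. Yannakakis, "Expressing combinatorial optimization problems by linear programs", *Journal of Computer and System Sciences*, **43**, 441–466, 1991.
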